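# Feedback Cannot Imitate Confounding or Selection in Generic Discrete Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for almost all parameters of a discrete Bayesian network with hidden and selection variables, a feedback system on the observed variables can reproduce their distribution only if some acyclic subgraph of its graph can do so as well. In particular, feedback cannot generate a generic Markov network with fewer parents per variable than the treewidth.

## 1 INTRODUCTION

Pearl and Dechter (1996) studied discrete feedback systems that have independent disturbances and a unique equilibrium. They converted each system into a constraint network and counted its solutions. Later work has concentrated on the independencies that such systems imply. Neal (2000) showed that uniqueness alone does not validate $d$-separation, and Forré and Mooij (2017) showed that uniqueness on ancestral subsystems does. Ferradini et al. (2025) identified the systems whose distributions factor into one kernel per variable.

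We ask whether the conversion can be run backward. Suppose we are given a Markov network, or a distribution produced by hidden confounding or selection. A Bayesian network on the observed variables may need many extra arrows to represent it. Can a feedback system manage with fewer? In linear Gaussian models it can (see Section 3.1), and equivalence between cyclic and acyclic linear models has been studied in detail [Ghassami et al., 2020]. We have not found the question posed for discrete variables.

In this paper we show that the answer is negative for almost all parameters, whatever the graphs and the finite domains. We also show that feedback can save arbitrarily many parents on special distributions. The obstruction comes from the uniqueness of the equilibrium, and it cannot be derived from the factorization alone.

## 2 ACYCLIC MODELS AND CAUSAL THEORIES: A REVIEW

Throughout, $V=\{X_1,\ldots,X_n\}$ is the set of observed variables. Each $X_i$ has a finite domain $\Omega_i\supseteq\{0,1\}$, and $\Omega=\prod_i\Omega_i$. *Positive* means strictly positive everywhere. *Null* and *almost all* refer to Lebesgue measure.

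### 2.1 BAYESIAN AND MARKOV NETWORKS

A distribution is *compatible* with a directed acyclic graph (DAG) if, in a topological order, each variable is independent of its other predecessors given its parents.

**Theorem 1** [Verma and Pearl, 1988, Meek, 1995] *Fix a DAG $D$ and finite domains of size at least two. For disjoint sets $X,Y,Z$, the set $Z$ $d$-separates $X$ from $Y$ in $D$ iff $X$ and $Y$ are independent given $Z$ in every positive distribution on these domains that is compatible with $D$.*

**Definition 1** *An acyclic model is a DAG $D$ on $V\cup L\cup S$, where $L$ is a set of hidden variables and $S$ is a set of selection variables. Either set may be empty, and all domains are finite and contain $0$ and $1$. Each choice $\theta$ of positive conditional probability tables for $D$ defines the distribution*

$$P_\theta(x)=\Pr\nolimits_\theta(V=x\mid S=0).$$

Now let $H$ be an undirected graph on $V$. A *Markov network* on $H$ is a distribution proportional to $\prod_i\psi_i(x_i)\prod_{ij\in H}\psi_{ij}(x_i,x_j)$, with positive potentials $\psi$.

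Given an ordering of $V$, the *induced parents* of $X_i$ are the predecessors joined to $X_i$ by a path of $H$ whose interior nodes all come after $X_i$ [Rose et al., 1976, Dechter and Pearl, 1987]. The largest number of induced parents of a node, minimized over orderings, is the *treewidth* $\mathrm{tw}(H)$. The graph $H$ is *chordal* iff, in some ordering, all induced parents are neighbors.

**Theorem 2** [Seymour and Thomas, 1993] *There is a collection of connected sets of nodes of $H$, called a bramble, such that any two members intersect or are joined by an edge, and every set of at most $\mathrm{tw}(H)$ nodes is disjoint from some member.*

### 2.2 CAUSAL THEORIES

Let $G$ be a directed graph on $V$ with parent sets $PA_i$, where $X_i\notin PA_i$. Cycles are allowed, including those of length two.

**Definition 2** *A theory on $G$ consists of mutually independent disturbances $U_1,\ldots,U_n$ and equations*

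$$x_i=f_i(pa_i,u_i),\qquad x_i\in\Omega_i,\qquad i=1,\ldots,n,$$

*that have exactly one solution for every $u$. The theory induces the distribution of this solution.*

These are the finite semi-Markovian theories of Pearl and Dechter (1996). A function $f_i$ may ignore some of its arguments. We assume nothing about the solvability of subsystems or the convergence of any dynamics. A distribution compatible with an acyclic subgraph of $G$ is always induced by a theory on $G$, namely the one that samples the variables in order.

## 3 THE MAIN RESULTS

The following theorem says that, for an acyclic model, sampling in order is generically the best one can do.

**Theorem 3** *For every acyclic model $D$ and every directed graph $G$ on $V$, the following are equivalent.*

*(i) The set of $\theta$ for which some theory on $G$ induces $P_\theta$ is not null.*

*(ii) There are an ordering of $V$ and sets $R_i\subseteq PA_i$ of predecessors of $X_i$ such that, for each $i$, $R_i\cup S$ $d$-separates $X_i$ in $D$ from its other predecessors.*

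*(iii) Some acyclic subgraph of $G$ is compatible with every $P_\theta$.*

There are finitely many graphs on $V$. Hence, outside a single null set of parameters, every minimal graph on which a theory induces $P_\theta$ is acyclic.

**Corollary 1** *For almost all potentials, a Markov network on $H$ is induced by a theory on $G$ iff, for some ordering, each $PA_i$ contains the induced parents of $X_i$. In particular, for almost all potentials:*

*(i) the least possible value of $\max_i|PA_i|$ is $\mathrm{tw}(H)$;*

*(ii) a theory in which every variable responds only to its neighbors in $H$ exists iff $H$ is chordal.*

The treewidth bound holds under weaker assumptions. The interactions may be fixed, as long as each variable receives generic soft evidence. The theory may also use extra values that are never observed, as does the example of Pearl and Dechter (1996).

**Theorem 4** *Let $P$ be positive on $\Omega$. Suppose that, for each edge $ij$ of $H$, the variables $X_i$ and $X_j$ are dependent given each configuration of the remaining variables. For positive weights $\lambda$, put*

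$$P_\lambda(x)\propto P(x)\prod_i\lambda_i(x_i).$$

*For almost all $\lambda$, every theory that induces $P_\lambda$ has a variable with at least $\mathrm{tw}(H)$ parents. This remains true for theories on larger domains whose solution lies in $\Omega$ with probability one.*

This covers, for instance, an Ising model with any nonzero couplings in a generic external field. The next result shows that some distributions do benefit greatly from feedback.

**Theorem 5** *For every $H$ there is a positive distribution on $\{0,\ldots,n\}^n$ with two properties. It is induced by a theory in which every variable responds only to its neighbors in $H$, and every DAG compatible with it has a node with at least $\mathrm{tw}(H)$ parents.*

On a square grid, four parents with feedback can thus do what requires $\sqrt n$ parents without it.

### 3.1 EXAMPLES

*Confounding.* Let $D$ be the chain $X_1\to X_2\to X_3$ together with a hidden common cause of $X_2$ and $X_3$. Let $G$ be $X_1\to X_2\rightleftarrows X_3$. Almost every centered Gaussian distribution on three variables is generated on $G$ by

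$$x_1=u_1,\qquad x_2=\alpha x_1+\gamma x_3+u_2,\qquad x_3=\beta x_2+u_3.$$

To see this, choose $\beta$ to make $u_3$ uncorrelated with $u_1$, and then choose $\alpha,\gamma$ to make $u_2$ uncorrelated with both. The loop therefore imitates the confounder. However, neither $\emptyset$ nor $\{X_2\}$ $d$-separates $X_1$ from $X_3$ in $D$. By Theorem 3, the imitation fails for almost all $\theta$ on finite domains of any size.

*Factorization is not enough.* Let $D$ have roots $A_1,\ldots,A_m$, with $m\ge3$, and nodes $B_k$ with parents $A_k,A_{k+1}$. Indices are taken modulo $m$ and all variables are observed. Every $P=P_\theta$ satisfies

$$P(a,b)=\prod_k P(b_k\mid a_k)\,P(a_{k+1}\mid a_k,b_k),$$

because the $k$th term equals $P(a_{k+1})P(b_k\mid a_k,a_{k+1})$. This is a product of normalized kernels along a cyclic graph $G$. Independent mechanisms with these kernels have one solution *on average*, in the sense of Ferradini et al. (2025). Yet every acyclic subgraph of $G$ omits an arrow of the cycle $A_1\to B_1\to A_2\to\cdots\to A_1$, and so loses an adjacency of $D$. Condition (ii) fails, and almost no $P_\theta$ is induced by a theory on $G$.

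*An exceptional network.* For $n\ge3$, consider the equations

$$x_1=-x_n+u_1,\qquad x_i=x_{i-1}+u_i\quad(i=2,\ldots,n)$$

modulo 3. They have a unique solution. If each $U_i$ has a positive, nonuniform distribution $q_i$, they induce the Markov network $q_1(x_1+x_n)\prod_{i\ge2}q_i(x_i-x_{i-1})$ on a ring. Each variable has one parent, although the treewidth is two. By Theorem 4, almost any soft evidence destroys this saving.

## 4 PROOFS OF THE MAIN RESULTS

We prove Theorem 3 through five lemmas. The first two replace theories by linear objects, for which a representation on a non-null set extends to the whole model. The third reduces the problem to binary variables. The last two extract an acyclic graph from a binary representation.

A *table* for $X_i$ is a real function on $\Omega$ that depends only on $x_i$ and $pa_i$.

**Definition 3** *A frame on $G$ is a list $\mathcal A=(\mathcal A_1,\ldots,\mathcal A_n)$, where $\mathcal A_i$ is an affine space of tables for $X_i$, such that*

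$$\sum_{x\in\Omega}\prod_i k_i(x)=1\qquad\text{for all }k_1\in\mathcal A_1,\ldots,k_n\in\mathcal A_n.\tag{1}$$

*The frame is normal if every table in $\mathcal A_i$ sums to one over $x_i$. It represents $P$ if $P=\prod_iK_i$ for some nonnegative $K_i\in\mathcal A_i$.*

**Lemma 6** *Finitely many normal frames represent all distributions induced by theories on $G$. Finitely many frames, not necessarily normal, suffice when larger domains are allowed as in Theorem 4.*

**Proof:** Each value $u_i$ defines a table on $\Omega$, the indicator of $x_i=f_i(pa_i,u_i)$. Let $\mathcal A_i$ be the affine hull of the indicators that occur with positive probability. There are finitely many possibilities for $\mathcal A_i$.

By independence, every combination of these indicators has positive probability. For such a combination the sum in Eq. (1) counts the solutions in $\Omega$, so it equals one. The sum is linear in each $k_i$, so Eq. (1) extends to the affine hulls. Independence also shows that the induced distribution is the product of the expected indicators. If $f_i$ takes its values in $\Omega_i$, each indicator sums to one over $x_i$. ∎

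**Lemma 7** *Let $\mathcal A$ be a frame. In (i)–(iii), let $P=\prod_iK_i$ be a representation in $\mathcal A$.*

*(i) Every nonnegative $k\in\mathcal A_i$ satisfies*

$$\sum_{x:\,P(x)>0}P(x)\frac{k(x)}{K_i(x)}\le1.\tag{2}$$

*If $P$ is positive, equality holds for all $k\in\mathcal A_i$.*

*(ii) If $P$ is positive, $K_i$ is the unique maximizer of $\sum_xP(x)\log k(x)$ over positive $k\in\mathcal A_i$.*

*(iii) If $\mathcal A$ is normal and $P(x)=\prod_ip_i(x_i)$ is a product distribution, then $K_i(x)=p_i(x_i)$ wherever $P(x)>0$.*

*(iv) Let $P_t$ be positive distributions depending analytically on $t$ in a connected open subset of a Euclidean space. If $\mathcal A$ represents $P_t$ for a non-null set of $t$, then it represents every $P_t$, with factors analytic in $t$. It also represents every limit of the $P_t$, and the nonnegative part of each $\mathcal A_i$ is a polytope.*

**Proof:** For (i), substitute $k$ for $K_i$ in Eq. (1), keep the other factors, and discard the terms with $P(x)=0$. Part (ii) follows from (i) by Jensen's inequality applied to $\log(k/K_i)$.

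In (iii), normality gives $E_P[K_i/p_i]\le1$. Hence $E_P\log(K_i/p_i)\le0$, with equality only if $K_i=p_i$ on the support of $P$. These $n$ expectations add up to zero, so equality holds in each.

For (iv), apply (i) to one represented $P_t$. It shows that the nonnegative part of $\mathcal A_i$ is bounded, so this part is a polytope containing a positive table. For *any* positive $P$, the objective in (ii) has negative definite Hessian and tends to $-\infty$ when an entry of $k$ tends to zero. It therefore has a unique maximizer $K_i(P)$, which is analytic in $P$ by the implicit function theorem.

By (ii), the analytic function $P_t-\prod_iK_i(P_t)$ vanishes on a non-null set. It therefore vanishes identically. Limits are represented because a product of polytopes is compact. ∎

Let $P'_\eta$ denote the distributions of Definition 1 for the same DAG $D$ when all its variables are binary. The parameters $\eta_{v,c}\in(0,1)$ give the probability that node $v$ equals $1$ when its parents in $D$ take the value $c$. Put $\Omega'=\{0,1\}^n$.

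**Lemma 8** *If a normal frame on $G$ represents $P_\theta$ for a non-null set of $\theta$, then some normal frame on $G$ over $\Omega'$ represents every $P'_\eta$.*

**Proof:** Extended by zero to $\Omega$, each $P'_\eta$ is a limit of the $P_\theta$. By Lemma 7(iv), the given frame $\mathcal A$ represents it. This includes the uniform distribution $P_0$ on $\Omega'$, obtained at $\eta\equiv\frac12$.

Define the *leak* of a nonnegative $k\in\mathcal A_i$ by

$$\ell(k)=1-2\sum_xP_0(x)k(x).$$

This is the mass that $k$ gives to values $x_i\notin\{0,1\}$, averaged over binary values of the parents. We first show that the factors of $P=P'_\eta$ have no leak when $\eta$ is near $\frac12$.

By Lemma 7(iii), the factors of $P_0$ equal $\frac12$ on $\Omega'$. Thus each of the $n$ polytopes has a vertex with no leak. Moreover, by compactness, the factors $K_i$ of $P$ tend to $\frac12$ on $\Omega'$ as $\eta\to\frac12$, however they are chosen.

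Write $K_i$ as a convex combination of vertices, and replace each leaking vertex by one with no leak. The resulting table $k$ satisfies $\ell(k)=0$ and $\max_x|k(x)-K_i(x)|\le M\ell(K_i)$, where $M$ depends only on the polytope. Eq. (2) now gives

$$0\ \ge\ \sum_{x\in\Omega'}\frac{P(x)}{K_i(x)}\bigl(k(x)-K_i(x)\bigr)\ \ge\ (1-\varepsilon M)\,\ell(K_i),$$

where $\varepsilon=\sum_{x\in\Omega'}|P(x)/K_i(x)-2P_0(x)|$. Since $\varepsilon\to0$, we have $\ell(K_i)=0$ for all $\eta$ near $\frac12$.

A polytope has finitely many faces. Hence there are faces $\Phi_1,\ldots,\Phi_n$ such that, for a non-null set of these $\eta$, each $K_i$ lies in the relative interior of $\Phi_i$. Every $k_i\in\Phi_i$ vanishes wherever such a $K_i$ does. Consequently $k_i$ has no leak, and $\prod_ik_i$ vanishes outside $\Omega'$.

Restrict the faces to $\Omega'$ and take affine hulls. The result is a normal frame that represents $P'_\eta$ for a non-null set of $\eta$, and hence for all $\eta$ by Lemma 7(iv). ∎

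In a normal frame over $\Omega'$, each table of $\mathcal A_i$ has the form

$$k(x)=\tfrac12\bigl(1+(-1)^{x_i}m(x)\bigr),\tag{3}$$

where $m$ depends only on $pa_i$. Let $\mathcal M_i$ be the set of these functions $m$. Let $[x]_i$ be the class of all $y$ such that $m(y)=m(x)$ for every $m\in\mathcal M_i$. Membership in a class depends only on $pa_i$.

Part (i) of the next lemma extends to affine spaces of real tables the criterion of Szabó and Welzl (2001) for unique sink orientations. Its proof adapts an argument about antipodal points due to Bosshard and Gärtner (2017).

**Lemma 9** *Suppose that a normal frame over $\Omega'$ represents all positive product distributions. Then:*

*(i) for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $[x]_i=[y]_i$;*

*(ii) every positive $P$ that it represents satisfies $P(x)=\prod_iP(X_i=x_i\mid [x]_i)$.*

**Proof:** By Lemma 7(iii), the affine space $\mathcal M_i$ contains all constants, so it is a vector space. Given functions $m_i$, write $s_i(x)=(-1)^{x_i}m_i(x)$.

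Let $\Gamma$ be a subcube whose set $J$ of free coordinates is nonempty. In Eq. (1), use the constants $m_j=\pm1$ to fix the coordinates outside $J$, and use $t_im_i$ for $i\in J$. The coefficient of $\prod_{i\in J}t_i$ must vanish, so

$$\sum_{z\in\Gamma}\prod_{i\in J}s_i(z)=0\qquad\text{whenever }m_i\in\mathcal M_i\text{ for all }i\in J.\tag{4}$$

Suppose (i) fails. Choose a violating pair $x,y$ whose set $J$ of differing coordinates is smallest, and let $\Gamma$ be the subcube they span. For $i\in J$, define $m_i$ to be $1$ on $[x]_i$ and $-1$ elsewhere. Consider the map $s=(s_i)_{i\in J}$ from $\Gamma$ to $\{\pm1\}^J$. Since the pair violates (i), $s(x)=s(y)$.

By minimality, two distinct points of $\Gamma$ that are not antipodal differ in some coordinate $i$ at which $s_i$ also differs. Hence, on a proper subcube of $\Gamma$ with free coordinates $J'\neq\emptyset$, the map $(s_i)_{i\in J'}$ is a bijection onto $\{\pm1\}^{J'}$. It follows that $\prod_{i\in J'}s_i$ sums to zero over $\Gamma$. The number of preimages of $\sigma\in\{\pm1\}^J$ is therefore

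$$\sum_{z\in\Gamma}\prod_{i\in J}\frac{1+\sigma_is_i(z)}2=1+c\prod_{i\in J}\sigma_i,$$

where $c$ is the average of $\prod_{i\in J}s_i$ over $\Gamma$.

These counts are nonnegative and one of them is at least two, so $|c|=1$. Thus every value of $s$ is taken exactly twice, necessarily at antipodal points. Each $m_i$ then takes opposite values at antipodal points, so $[x]_i$ contains exactly half of $\Gamma$. Exchanging the roles of $x$ and $y$ shows that $[y]_i$ contains the other half.

The space $\mathcal M_i$ contains the constants and a function that separates these two classes. Some member of $\mathcal M_i$ therefore agrees with $m_i$ on $\Gamma$. Eq. (4) now gives $c=0$, a contradiction.

For (ii), enlarge $\mathcal M_i$ to the space of all functions that are constant on the classes $[\cdot]_i$. If the $m_i$ are such functions with values $\pm1$, then (i) shows that $(s_1,\ldots,s_n)$ is injective on $\Omega'$. It therefore takes the value $(1,\ldots,1)$ exactly once, which is Eq. (1) for the tables in Eq. (3). These functions affinely span the enlarged spaces, so we again have a frame that represents $P$. In this frame the maximizer in Lemma 7(ii) is $P(X_i=x_i\mid[x]_i)$. ∎

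The classes $[x]_i$ need not be subcubes. Our last lemma allows us to replace them by subcubes.

Let $W=V\cup L\cup S$. For an event $B\subseteq\{0,1\}^W$ containing the zero configuration, let $p(B)$ be its probability in $D$, viewed as a polynomial in $\eta$. Let $\widehat B$ be the smallest subcube containing $B$. It fixes at zero exactly those variables that vanish throughout $B$.

**Lemma 10** *Let $B_j$ and $C_j$ be finitely many events, each containing the zero configuration. If $\prod_jp(B_j)=\prod_jp(C_j)$, then $\prod_jp(\widehat B_j)=\prod_jp(\widehat C_j)$.*

**Proof:** Let $B$ be such an event. The polynomial $p(B)$ has constant term one, and it has total degree at most one in the parameters of each node. Write $p(B)=Q_1\cdots Q_r$, where the $Q_h$ are irreducible and have constant term one. The sets $A_h$ of nodes whose parameters occur in $Q_h$ are disjoint.

For $A\subseteq W$, $E\subseteq\{0,1\}^A$ and $y\in\{0,1\}^{W\setminus A}$, let $p_A^y(E)$ be the probability of $E$ when the nodes outside $A$ are held at $y$. It is the sum over $E$ of the product of the conditional probabilities of the nodes in $A$, with outside parents read from $y$.

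Fix one factor $Q=Q_h$ and put $A=A_h$. Substitute $\eta_{v,c}=y_v$ for all $v\notin A$ and all $c$. The other factors multiply to a number $a(y)$, with $a(0)=1$, and

$$a(y)\,Q=p_A^y\bigl(\{z:(z,y)\in B\}\bigr).$$

Now substitute $\eta_{v,c}=z_v$ for $v\in A$, and call the resulting value $Q(z)$. We obtain $a(y)Q(z)=\mathbf 1_B(z,y)$. Setting $y=0$ and $z=0$ in turn shows that $Q(\cdot)$ and $a(\cdot)$ are the indicators of sets $E$ and $E'$. Hence $B=E\times E'$, and

$$Q=p_A^y(E)\qquad\text{for every }y\in E'.\tag{5}$$

We claim that every parent $v'\notin A$ of a node $v\in A$ vanishes throughout $B$. Otherwise some $y\in E'$ has $y_{v'}=1$. By Eq. (5) at this $y$, the parameter $\eta_{v,c}$ can occur in $Q$ only if $c_{v'}=1$. By Eq. (5) at $0$, it can occur only if $c_{v'}=0$. So no parameter of $v$ occurs in $Q$, contrary to $v\in A$.

Define $\widehat Q=p_A^0(\widehat E)$. This depends on the polynomial $Q$ alone, because $Q$ determines both $A$ and $E$.

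Let $E_h$ be the set $E$ belonging to $Q_h$, and let $A_0=W\setminus(A_1\cup\cdots\cup A_r)$. The same substitutions show that $B=E_1\times\cdots\times E_r\times\{0,1\}^{A_0}$, so

$$\widehat B=\widehat E_1\times\cdots\times\widehat E_r\times\{0,1\}^{A_0}.$$

By the claim, the outside parents of $A_1,\ldots,A_r$ vanish throughout $\widehat B$. In particular, none of them lies in $A_0$. In the sum defining $p(\widehat B)$, the nodes of $A_0$ therefore sum out to one, and the rest factors as $\widehat Q_1\cdots\widehat Q_r$.

Thus passing from $p(B)$ to $p(\widehat B)$ replaces each irreducible factor $Q$ by $\widehat Q$. The lemma follows from unique factorization. ∎

**Proof of Theorem 3:** Theorem 1 shows that (ii) implies (iii), and sampling in order shows that (iii) implies (i).

Assume (i). By Lemmas 6 and 8, one normal frame on $G$ over $\Omega'$ represents every $P'_\eta$. These distributions include all positive product distributions, so Lemma 9 applies.

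Put $B_i=[0]_i$, and let $R_i$ be the set of variables of $V$ that vanish throughout $B_i$. Membership in $B_i$ depends only on $pa_i$, so $R_i\subseteq PA_i$. Let $G'$ be the subgraph of $G$ with parent sets $R_i$.

The graph $G'$ is acyclic. Indeed, let $C\subseteq V$ be nonempty and apply Lemma 9(i) to $0$ and the indicator vector of $C$. This gives a node $X_i\in C$ for which that vector lies in $B_i$. Hence $X_i$ has no $G'$-parent in $C$.

Next apply Lemma 9(ii) at $x=0$ and clear denominators. With commas denoting intersection, we obtain the polynomial identity

$$p(V=0,\,S=0)\prod_ip(B_i,\,S=0)=p(S=0)\prod_ip(B_i,\,X_i=0,\,S=0).$$

The event $B_i$ does not involve $X_i$, $L$ or $S$. Lemma 10 therefore replaces $B_i$ by the event $R_i=0$ on both sides. This gives

$$P'_\eta(x)=\prod_iP'_\eta(x_i\mid r_i)\tag{6}$$

at $x=0$, for all $\eta$. The family $P'_\eta$ is invariant under exchanging the two values of any variable, so Eq. (6) holds at every $x$.

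Order $V$ topologically for $G'$. By Eq. (6), each $X_i$ is independent of its other predecessors given $R_i$ and $S=0$, for all $\eta$. Exchanging the values of selection variables gives the same independence for every value of $S$. Theorem 1, applied to binary domains, now yields (ii). ∎

**Proof of Corollary 1:** Let $D$ have the $X_i$ as roots and, for each edge $ij$ of $H$, a binary selection variable with parents $X_i,X_j$. Up to rescaling each potential, which does not affect null sets, its parameters are the potentials of a Markov network on $H$. The set $R_i\cup S$ $d$-separates $X_i$ from its other predecessors iff $R_i$ separates them in $H$. This holds iff $R_i$ contains the induced parents of $X_i$. Now apply Theorem 3. ∎

**Proof of Theorem 4:** Suppose the assertion fails. By Lemmas 6 and 7(iv), there is a graph whose families $F_i=\{X_i\}\cup PA_i$ all have size at most $\mathrm{tw}(H)$, and a frame on it that represents every $P_\lambda$. Put

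$$w(x)=P(x)\prod_j\lambda_j(x_j),\qquad Z=\sum_xw(x).$$

We regard these as polynomials in $\lambda$, and we call the variables $\lambda_j(\cdot)$ *block* $j$.

The factors $K_i(x)$ of $w(x)/Z$ are analytic in $\lambda$. They are also semialgebraic, since $K_i$ is the unique positive table in $\mathcal A_i$ for which equality holds in Eq. (2) for all $k\in\mathcal A_i$. They are therefore algebraic over $\mathbb R(\lambda)$ and generate a field extension of some finite degree $d$. Let $N_i(x)\in\mathbb R(\lambda)$ be the norm of $K_i(x)$. It depends on $x$ only through the variables in $F_i$, and

$$\prod_iN_i(x)=\bigl(w(x)/Z\bigr)^d.\tag{7}$$

For each partial derivative $\partial$, the trace of $\partial K_i(x)/K_i(x)$ is $\partial N_i(x)/N_i(x)$. This has two consequences. First, $K_i(x)$ is unchanged when a block is rescaled, so Euler's identity shows that $N_i(x)$ has degree zero in every block. Second, $\partial K_i$ is a difference of two members of $\mathcal A_i$, so Lemma 7(i) gives $\sum_xw(x)\,\partial K_i(x)/K_i(x)=0$. Taking traces,

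$$\sum_xw(x)\,\frac{\partial N_i(x)}{N_i(x)}=0.\tag{8}$$

Say that a polynomial is *free at* $j$ if it is homogeneous of degree one in block $j$ and its set of monomials is closed under replacing one variable of that block by another. Fix a bramble as in Theorem 2. Call an irreducible polynomial *large* if it is free at all nodes of some member of the bramble.

*Claim.* Let $F\subseteq V$ be disjoint from a member $C_0$ of the bramble, and let $j_0\in C_0$. Let $e(x)$ depend only on the variables in $F$ and not be identically zero. Then an irreducible factor of $Z_e=\sum_xe(x)w(x)$ has degree one in block $j_0$ if it is large, and degree zero otherwise.

To prove the claim, note that $Z_e$ is homogeneous of degree one in every block. Each block therefore occurs in exactly one irreducible factor, and the coefficient array $e(x)P(x)$ is the product of the coefficient arrays of the factors. In particular, $Z_e$ is free at $j$ iff the factor containing block $j$ is. This is the case for every $j\notin F$.

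Suppose that $j\notin F$, that $jk$ is an edge of $H$, and that $Z_e$ is free at $k$. Start at a point where $e\neq0$ and vary only $x_j$ and $x_k$. Then $e$ remains nonzero and depends on $x_k$ alone. If blocks $j$ and $k$ lay in different factors, the resulting matrix of values of $eP$ would have rank one, and so would that of $P$. This contradicts the assumed dependence, so $j$ and $k$ lie in the same factor.

Since $C_0$ is connected, all its blocks lie in one factor, and this factor is large. Every member of the bramble intersects $C_0$ or is adjacent to it, so no other factor is large. This proves the claim.

For a nonzero rational function $N$, let $\nu(N)$ be the sum of the exponents of the large irreducibles in its factorization. Fix $i$, and choose $C_0$ and $j_0$ for $F=F_i$. Let $Q$ be an irreducible polynomial whose exponent $e(x)$ in $N_i(x)$ is nonzero for some $x$.

Use Eq. (8) with the derivative in a variable that occurs in $Q$. The left side is $Z_e\,\partial Q/Q$ plus terms with no pole at $Q$. Since $Q$ does not divide $\partial Q$, it divides $Z_e$, and the claim applies to $Q$. Consequently $\nu(N_i(x))$ equals the degree of $N_i(x)$ in block $j_0$, which is zero.

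On the other hand, $\nu(w(x))=0$, because $w(x)$ is a monomial. Also $\nu(Z)=1$, by the claim with $e\equiv1$. Applying $\nu$ to Eq. (7) gives $0=-d$, a contradiction. ∎

**Proof of Theorem 5:** Let $U_i$ select one of the equations

$$x_i=c\quad(0\le c\le n),\qquad x_i=\max(x_j-1,\,0)\quad(ij\in H).$$

Following the selected neighbors from any node leads either to a constant or to a cycle, and on a cycle the only solution is zero. The whole system therefore has a unique solution. The induced distribution is polynomial in the selection probabilities $\pi$, and it is positive when $\pi$ is.

Compatibility with a DAG is a system of polynomial equations. We can thus choose a positive $\pi$ such that every DAG compatible at $\pi$ is compatible at all selection probabilities, including degenerate ones. Take such a DAG and order it topologically.

Let $X_j$ be an induced parent of $X_i$ in this ordering, and take a path of $H$ that witnesses this. Set all variables off the path to $0$. Let $X_j$ be $0$ or $n$ with equal probability, and let each further node of the path select the preceding one. The path has at most $n-1$ edges, so $X_i$ is a nonconstant function of $X_j$. All other predecessors of $X_i$ are constant, so $X_j$ must be a parent of $X_i$ in the DAG. Hence some node has at least $\mathrm{tw}(H)$ parents. ∎

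## 5 CONCLUSION

We have determined which directed graphs can generate, as a unique equilibrium, a generic distribution of a discrete acyclic model with hidden and selection variables. They are exactly the graphs that already contain a Bayesian network for it. This bears on the learning of feedback structure. If a distribution has a minimal generating graph with a cycle, it can arise from an acyclic model with finite hidden and selection variables only at exceptional parameters. Linear Gaussian models offer no such guarantee.

Our results concern exact representation by theories whose only unobserved variables are the disturbances. They do not say how closely feedback can approximate a given network. We also do not know whether Theorem 3 remains true when the theory may use values that are never observed. Theorem 4 shows that the treewidth bound does.
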